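\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\D}{\Delta}

\title{A short proof of the Piva--Sala bound for cyclic codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bound $\mathtt{C}$ of Piva and Sala estimates the distance of a cyclic code, of
length coprime to the field size, whose defining set contains a run of
consecutive integers together with a periodic sequence of blocks. It extends the
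Hartmann--Tzeng and Betti--Sala bounds. We prove every case of it from one
dimension count, an instance of the AB method of van Lint and Wilson. The proof
is self-contained and gives the Betti--Sala bound along the way. It also shows
that, when the period of the blocks is coprime to the length, bound
$\mathtt{C}$ follows from the Roos bound for a suitable primitive root.
\end{abstract}

\section*{Introduction}

A run of consecutive integers in the defining set of a cyclic code gives the BCH
bound on its distance \cite{BC,Ho}. More elaborate patterns give the
Hartmann--Tzeng (HT) bound \cite{HT,Roos82}, the Roos bound \cite{Roos83} and
the Betti--Sala (BS) bound \cite{BS}. Piva and Sala \cite{PS} (see also
\cite{PS2,Piva}) considered a run of length $\ell$ followed by $s$ blocks of
length $m\le\ell$, with gaps of length $r$. They obtained two estimates,
bound~I and bound~II, which extend the HT and BS bounds respectively and
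together form their ``bound $\mathtt{C}$''.

The only proof of bound $\mathtt{C}$ known to us is theirs. It uses Blahut's
theorem to express a weight as the rank of a circulant matrix, replaces the
entries by the symbols ``zero'', ``non-zero'' and ``unknown'', and applies an
elimination rule called the singleton procedure. For each of the two bounds one
locates two pivots, assembles several families of rows, and counts the rows that
obstruct the elimination. Bound~II also relies on the proof of the BS bound in
\cite{BS}. The later extension of the BS bound by Qiu, Fang and Fu \cite{QFF}
uses the singleton procedure as well.

We give a proof that needs none of these steps. Let $w$ be the weight of a
non-zero codeword. The long run is used to get $w>\ell$, and afterwards we keep
only the part of the pattern that has period $b=m+r$. That part contains sets of
the form $I+\{0,b,\dots,(t-1)b\}$, with $I$ inside a window of $w$ consecutive
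integers. Such a set gives two orthogonal subspaces of a $w$-dimensional space.
Adding their dimensions yields bound~I for one window and bound~II for another.

Estimating a weight by the dimensions of two orthogonal spaces is the AB method
of van Lint and Wilson \cite{vLW}, which is known to give a short proof of the
Roos bound (see also Duursma and Pellikaan \cite{DP}). The condition
$\gcd(b,n)\le m$, where $n$ is the length, goes back to Roos \cite{Roos82}, and
we exploit it through B\'ezout's identity, as is done in \cite{PS}. Our
contribution is the reduction of bound $\mathtt{C}$ to this method, that is, the
choice of the two windows. The little that we need of the method is proved below.

The paper has three sections.
\begin{itemize}
\item Section~\ref{sec:prel} fixes the notation and recalls the Vandermonde
argument behind the BCH bound.
\item Section~\ref{sec:bound} states bounds I and II and deduces both from a
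single lemma.
\item Section~\ref{sec:roos}, which the proof does not depend on, compares bound
$\mathtt{C}$ with the Roos bound when $\gcd(b,n)=1$.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Background}

For integers $a$ and $b\ge1$, we write $(a)_b\in\{0,\dots,b-1\}$ for the residue
of $a$ modulo $b$ and $(a,b)$ for the greatest common divisor. Intervals $[a,a']$
consist of integers.

Throughout, $(n,q)=1$ and $C$ is a non-zero cyclic code of length $n$ over
$\Fq$, with generator polynomial $g$ and distance $d$. We fix a primitive $n$-th
root of unity $\alpha$ in an extension $\FF$ of $\Fq$, and we regard the defining
set as an $n$-periodic set of integers:
\[
S_C=\{i\in\ZZ \mid g(\alpha^i)=0\}.
\]

\subsection{The DFT and the BCH bound}\label{sec:dft}

Let $c=(c_0,\dots,c_{n-1})\in\FF^n$ be a vector of weight $w\ge1$. Its discrete
Fourier transform (DFT) is the $n$-periodic sequence
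\[
A_i=\sum_{j=0}^{n-1}c_j\alpha^{ij},\qquad i\in\ZZ .
\]
If $c\in C$, then $A_i=0$ for all $i\in S_C$. Put
$X=\{\alpha^j\mid c_j\ne0\}$. On the $w$-dimensional space $\FF^X$ of functions
$X\to\FF$ consider the bilinear form
\[
\langle f,h\rangle=\sum_{j\,:\,c_j\neq0}c_j\,f(\alpha^j)\,h(\alpha^j).
\]
Its matrix is diagonal with non-zero diagonal entries, so it is non-degenerate.
Writing $x^i$ for the function $x\mapsto x^i$ on $X$, we have
$\langle x^i,x^k\rangle=A_{i+k}$.

\begin{lemma}[Vandermonde]\label{lem:vdm}
If $Y$ is a set of $v$ non-zero elements of $\FF$, then any $v$ consecutive
powers $y^a,\dots,y^{a+v-1}$ form a basis of $\FF^Y$.
\end{lemma}

\begin{proof}
A linear relation, divided by $y^a$, is a polynomial of degree less than $v$
with $v$ roots. So it is trivial.
\end{proof}

The constant function $1$ cannot be orthogonal to a basis of $\FF^X$. This gives
the BCH bound:
\begin{equation}\label{eq:bch}
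\text{the sequence $(A_i)$ does not have $w$ consecutive zeros.}
\end{equation}

\subsection{Patterns}

As in \cite{PS}, a \emph{pattern} is a string in the symbols $0$ (a required
zero) and $\D$ (no condition), and exponents denote repetition.

\begin{definition}
The pattern $u_0u_1\cdots u_N$ \emph{occurs} in $S_C$ if there is $i_0\in\ZZ$
such that $i_0+j\in S_C$ whenever $u_j=0$.
\end{definition}

In \cite{PS} this is written $\mathbf{u}\preccurlyeq R(n,S_C)^\rho$, where $\rho$
copies of the defining set are concatenated so that the pattern may be longer
than $n$. Since our $S_C$ is periodic, the definition covers every $\rho$.

\section{Bound \texttt{C}}\label{sec:bound}

\subsection{Statement of the two bounds}

Both propositions are due to Piva and Sala \cite[Section~2]{PS}.

\begin{proposition}[bound I]\label{prop:I}
Let $1\le m\le\ell$, $r\ge0$ and $s\ge1$. If $0^\ell\D^r(0^m\D^r)^s$ occurs in
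$S_C$, then $d\ge\ell+1$. If in addition $(m+r,n)\le m$, then
\begin{equation}\label{eq:I}
d\ge \ell+1+s-r\left\lfloor\frac{\ell}{m+r}\right\rfloor
      -\max\{(\ell)_{m+r}-m,\,0\}.
\end{equation}
\end{proposition}

\begin{proposition}[bound II]\label{prop:II}
Let $\lambda\ge1$, $\mu\ge2$ and $s\ge\lambda+1$. If
$0^{\lambda\mu}\D(0^{\mu-1}\D)^s$ occurs in $S_C$, then $d\ge\lambda\mu+\mu$. If
in addition $\mu\nmid n$, then
\begin{equation}\label{eq:II}
d\ge\lambda\mu+\mu+s-\lambda-1 .
\end{equation}
\end{proposition}

\begin{remark}
For $\ell=m$, inequality \eqref{eq:I} is the HT bound in the form given by Roos
\cite{Roos82}. For $s=\lambda+1$, Proposition~\ref{prop:II} is the BS bound.
We assume neither of them.
\end{remark}

\subsection{Proofs of the two bounds}\label{sec:proofs}

We keep the notation of Section~\ref{sec:dft}. The following lemma is the form
of the AB method that we need.

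\begin{lemma}\label{lem:key}
Let $c\in\FF^n$ have weight $w\ge1$, let $b,t\ge1$, and let $I$ be contained in
an interval of at most $w$ integers. Suppose that $A_{i+kb}=0$ for all $i\in I$
and $0\le k<t$. Then:
\begin{itemize}
\item[a)] $w\ge|I|+\min\{t,\,w/b\}$;
\item[b)] $w\ge|I|+t$, if $I$ contains $(b,n)$ consecutive integers.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y=\{x^b\mid x\in X\}$, and consider the subspaces
\[
U=\operatorname{span}\{x^i\mid i\in I\},\qquad
V=\operatorname{span}\{x^{kb}\mid 0\le k<t\}
\]
of $\FF^X$. Lemma~\ref{lem:vdm} for $X$ gives $\dim U=|I|$. The functions of
$x^b$ form a copy of $\FF^Y$ inside $\FF^X$, so Lemma~\ref{lem:vdm} for $Y$ gives
$\dim V=\min\{t,|Y|\}$. By hypothesis $U$ is orthogonal to $V$, and the form is
non-degenerate. Hence
\[
w\ge\dim U+\dim V=|I|+\min\{t,|Y|\}.
\]
An element of $Y$ has at most $b$ preimages in $X$, so $|Y|\ge w/b$. This proves
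a).

For b) it suffices to show that $|Y|\ge t$. Otherwise $V$ contains every function
of $x^b$, and so $A_{i+kb}=\langle x^i,x^{kb}\rangle=0$ for all $i\in I$ and all
$k\in\ZZ$. Then the DFT vanishes on $I+b\ZZ+n\ZZ=I+(b,n)\ZZ=\ZZ$, contrary to
\eqref{eq:bch}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:I}]
Put $b=m+r$ and $P=\{i\in\ZZ\mid (i)_b\ge r\}$. Take $c\in C$ of weight $w=d$,
and let the pattern start at $i_0$. Multiplying each $c_j$ by
$\alpha^{j(i_0+\ell)}$ gives a vector of $\FF^n$ with the same weight, whose DFT
is translated so that the long run occupies $[-\ell,-1]$. We work with this
vector. The short blocks now make up $P\cap[0,sb-1]$. By \eqref{eq:bch} we have
$w>\ell$, which is the first assertion. From here on we use only that
\begin{equation}\label{eq:zeros}
w>\ell \qquad\text{and}\qquad
A_i=0\ \text{ for all } i\in P\cap[-\ell,\,sb-1].
\end{equation}

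Suppose that $(b,n)\le m$, and take
\[
I=P\cap[-\ell,-1],\qquad t=s+1 .
\]
Since $P+b=P$, the hypotheses of Lemma~\ref{lem:key} hold by \eqref{eq:zeros}.
Moreover $I\supseteq[-m,-1]$, so part b) gives $w\ge|I|+s+1$. Going down from
$-1$, we meet alternately $m$ integers in $P$ and $r$ integers outside $P$.
Therefore
\[
|I|=\ell-r\lfloor\ell/b\rfloor-\max\{(\ell)_b-m,\,0\},
\]
and \eqref{eq:I} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:II}]
This is the previous pattern with $\ell=\lambda\mu$, $m=\mu-1$ and $r=1$. So we
again have \eqref{eq:zeros}, where now $b=\mu$ and $P=\ZZ\setminus\mu\ZZ$. Take
\[
u=\min\{w,\ \ell+\mu-1\},\qquad I=P\cap[1-\ell,\,u-\ell],\qquad t=s .
\]
The window has $u\le w$ elements and $u-\ell+(s-1)\mu\le s\mu-1$, so
Lemma~\ref{lem:key} applies. Since $0\le u-\ell<\mu$, the multiples of $\mu$ in
the window are $0,-\mu,\dots,-(\lambda-1)\mu$. Thus $|I|=u-\lambda$. Both $s$
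and $w/\mu$ exceed $\lambda$, so part a) gives
\[
w\ge u-\lambda+\min\{s,\,w/\mu\}>u .
\]
By the definition of $u$, this forces $u=\ell+\mu-1$ and $w\ge\ell+\mu$, which is
the first assertion.

If $\mu\nmid n$, then $(\mu,n)\le\mu-1$. As $I\supseteq[1,\mu-1]$, part b) gives
$w\ge u-\lambda+s$, which is \eqref{eq:II}.
\end{proof}

\begin{example}
Consider the two patterns whose matrices are worked out in \cite{PS}. For
$0^7\D(0^2\D)^5$ with $3\nmid n$, we have $I=\{-7,-5,-4,-2,-1\}$ and $t=6$, so
$d\ge5+6=11$. For $0^8\D(0^3\D)^4$ with $4\nmid n$, we have
$I=[-7,3]\setminus\{-4,0\}$ and $t=4$, so $d\ge9+4=13$.
\end{example}

The two propositions give the main theorem of \cite{PS}.\footnote{In the final
statement of \cite{PS}, the maximum in \eqref{eq:I} is printed with $\lambda$ in
place of $m$. This is a misprint: $\lambda$ is not defined in that case, and
bound~I, which the statement repeats, has $m$.}

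\begin{theorem}[bound $\mathtt{C}$]\label{thm:C}
Let $C$ be a non-zero cyclic code over $\Fq$ of length $n$ and distance $d$, with
$(n,q)=1$. Let $1\le m\le\ell$, $r\ge0$ and $s\ge1$, and assume that one of the
patterns
\[
0^\ell\D^r(0^m\D^r)^s,\qquad (\D^r0^m)^s\D^r0^\ell
\]
occurs in $S_C$. Then:
\begin{itemize}
\item $d\ge\ell+1$, and \eqref{eq:I} holds if $(m+r,n)\le m$;
\item when $\ell=\lambda\mu$, $m=\mu-1$, $r=1$ and $s\ge\lambda+1$, we have
$d\ge\lambda\mu+\mu$, and \eqref{eq:II} holds if $\mu\nmid n$.
\end{itemize}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:I} and~\ref{prop:II} cover the first pattern. Replacing
$\alpha$ by $\alpha^{-1}$ changes $S_C$ into $-S_C$, and so turns the second
pattern into the first.
\end{proof}

\section{Comparison with the Roos bound}\label{sec:roos}

Piva and Sala compare bound $\mathtt{C}$ with the Roos bound by computation. When
$m+r$ is coprime to $n$, the sets $I$ above allow a direct comparison.

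\begin{theorem}[Roos bound, \cite{Roos83}]\label{thm:roos}
Let $\beta$ be a primitive $n$-th root of unity, let $e,a\in\ZZ$ with $(a,n)=1$,
and let $t\ge1$. Let $I\neq\emptyset$ be obtained from an interval of at most $n$
integers by deleting fewer than $t$ elements. If $g(\beta^{e+ia+k})=0$ for all
$i\in I$ and $0\le k<t$, then $d\ge|I|+t$.
\end{theorem}

\begin{proposition}
If $(m+r,n)=1$, then each estimate of Theorem~\ref{thm:C} is at most an estimate
given by Theorem~\ref{thm:roos} with $\beta=\alpha^{m+r}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:roos} gives the same estimates for $\beta$ and $\beta^{-1}$, so
we may assume that the first pattern occurs, starting at $i_0$. Let $b=m+r$,
choose $a$ with $ab\equiv1 \pmod n$, and put $e=(i_0+\ell)a$. Then
$\beta^{e+ia+k}=\alpha^{i_0+\ell+i+kb}$. Hence the two pairs $(I,t)$ chosen in
the proofs of Propositions~\ref{prop:I} and~\ref{prop:II} satisfy the vanishing
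hypothesis of Theorem~\ref{thm:roos}, and their windows have at most $d\le n$
elements. The same is true of the pair $([-\ell,-1],1)$, which gives
$d\ge\ell+1$.

It remains to count the deleted elements. For bound~II there are
$\lambda<s=t$ of them, so Theorem~\ref{thm:roos} gives \eqref{eq:II}, and with it
$d\ge\lambda\mu+\mu$. For bound~I there are $\ell-|I|$. If $\ell-|I|\le s$, then
Theorem~\ref{thm:roos} gives \eqref{eq:I}. Otherwise the right-hand side of
\eqref{eq:I} is $|I|+s+1<\ell+1$.
\end{proof}

Thus, if the Roos bound is maximized over all primitive roots, bound
$\mathtt{C}$ can exceed it only through a pattern with $(m+r,n)>1$.

\end{document}
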